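# The Complexity of Regret Minimization in Bounded-Memory Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in games whose rewards depend on the last $m$ outcomes of play. Such a game has $n=2^{\Theta(m)}$ states, and the learner competes with the best *fixed strategy*, a map from states to actions, against an oblivious opponent. Blocki, Christin, Datta and Sinha (2013) asked whether this can be done efficiently under perfect information, whether average regret $\gamma$ can be reached in time $n^{o(1/\gamma)}$, and how far their hardness results for imperfect information extend. We answer all three questions. Under perfect information, we give an algorithm that attains regret $\gamma$ in time $n^{O(\log n/\gamma^2)}$, and we prove that this exponent is optimal if sparse learning parity with noise (LPN) is hard. Subexponential hardness of ordinary LPN already excludes polynomial time for constant $\gamma$. Under imperfect information, every constant regret $\gamma<1$ requires $\exp(n^{\Omega(1)})$ rounds, with no complexity assumption. Both lower bounds use comparators that store information in their own actions. Against comparators that forget their initial state within $O(m)$ rounds, perfect information allows time $n^{O(\log(1/\gamma))}$.

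## 1 Introduction

No-regret learning is computationally cheap in a repeated matrix game. In many interactions, however, today's reward depends on recent events: the value of an audit, for example, depends on what the last few audits found. The natural benchmark is then a rule that reacts to those events, evaluated on the history that the rule itself would have produced.

Blocki et al. (2013) formalized this setting as a *bounded-memory game*, whose $n$ states record the last $m$ outcomes. When the opponent's actions are hidden, they showed that no efficient learner has average regret of order $n^{-\beta}$ against fixed strategies unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, this extends to order $1/\log^2 n$. They also gave $\gamma$-approximate algorithms with running time $n^{O(1/\gamma)}$, whose experts are the *$K$-adaptive* strategies, which restart every $K=m/\gamma$ rounds. Section 8 of their paper leaves three questions about these games open.

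1. Can the hardness results be improved, for instance to $\gamma=1/\log n$? Is there similar hardness under perfect information?
2. Under perfect information, is there an efficient algorithm with vanishing regret against an oblivious opponent?
3. Can regret $\gamma$ be reached in time $n^{o(1/\gamma)}$, or even $n^{O(\log(1/\gamma))}$?

Lower bounds for adversarial Markov decision processes (Abbasi-Yadkori et al., 2013; Tian et al., 2021) do not apply directly. They use an environment that remembers the learner's moves for a whole episode, whereas a bounded-memory game erases every move after $m=O(\log n)$ rounds.

**Our Contributions.** We take the fixed strategies as comparators, as in the hardness results of Blocki et al. (i) Under perfect information, LPN rules out efficient regret minimization, and subexponential LPN rules it out even for regret $1/100$. (ii) We give a learner that uses $O(n)$ operations per round and has regret $O(\log n/\sqrt{\log T})$ after $T$ rounds. Under sparse LPN, the resulting total time $n^{O(\log n/\gamma^2)}$ is optimal up to the constant in the exponent. (iii) Under imperfect information, we prove an unconditional lower bound of $\exp(n^{\Omega(1)})$ rounds for every constant $\gamma<1$. (iv) Under perfect information, the time $n^{O(\log(1/\gamma))}$ is achievable against forgetful comparators. Table 1 summarizes these results.

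| Information | Setting | Time to attain regret $\gamma$ | Assumption for lower bound |
|---|---|---|---|
| Perfect | General | $n^{\Theta(\log n/\gamma^2)}$ | Sparse LPN |
| Perfect | Rewards ignore the state | $n^{\Theta(1/\gamma^2)}$ | Sparse LPN |
| Perfect | Forgetful comparators | $n^{O(\log(1/\gamma))}$ | — |
| Imperfect | Any constant $\gamma<1$ | At least $\exp(n^{\Omega(1)})$ | None |

*Table 1: Summary of results. The first two rows hold for $n^{-c}\le\gamma\le c$, where $c>0$ is a constant.*

**Challenges & Our Techniques.** A strategy with bounded memory can preserve information indefinitely by copying it into its own actions (Lehrer and Solan, 2009; Liu et al., 2026). Following Liu et al., we call this *state passing*. It gives a fixed strategy $\Theta(m)$ bits of permanent storage. The difficulty is to turn so few bits into a large *average* reward, since the rounds spent presenting a hard problem earn nothing.

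Under perfect information, our opponent sends encrypted hints about its future moves. With delayed rewards, one hint bit is worth an advantage of order $\gamma$ for $m/\gamma^2$ rounds. The comparator can hold $\Theta(m)$ hints, so the opponent can afford a ciphertext of $\Theta(m^2/\gamma^2)$ bits. Our algorithm works with blocks of the same length, which is why the bounds match. Under imperfect information, we nest two combination locks. A long lock releases a short temporary key, and that key opens many rewarding locks before it expires.

**Motivating Example.** A guarantee against $K$-adaptive strategies does not transfer to fixed strategies.

**Example 1** (Restarts Lose Information). The learner is paid when the bit it played $m$ rounds ago equals the opponent's current bit. It also has two scratch bits per round, which do not affect rewards. The opponent repeatedly announces $\lfloor m/8\rfloor$ random bits, plays noise for $K+m$ rounds, and then plays each announced bit $m+1$ times. Let $K=\lceil m/\gamma\rceil$ with $\gamma$ constant. In the long run every $K$-adaptive strategy earns $1/2$ per round, while a fixed strategy earns $1-O(1/m)$ (cf. Appendix B).

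## 2 Preliminaries

**Notation.** We write $\Delta(X)$ for the distributions on a finite set $X$, $\mathrm{TV}$ for total variation distance, and $\oplus$ for addition modulo 2. The set of strings over $X$ of length less than $K$ is $X^{<K}$.

**Bounded-Memory Games.** A game has learner actions $D$, opponent actions $A$ and outcomes $O$. Their sizes are at least 2 and are treated as constants. The state space is $\Sigma=O^m$, with $n=|\Sigma|$ and a given initial state $\sigma_1$.

In round $t$, the players simultaneously choose $d_t$ and $a_t$, and the learner earns $r(\sigma_t,d_t,a_t)\in[0,1]$. An outcome $o_t\sim\kappa(\cdot\mid d_t,a_t)$ is drawn. The next state $\sigma_{t+1}=\sigma_t\cdot o_t$ is obtained by appending $o_t$ and deleting the oldest outcome. The game has *reward memory* $w\le m$ if $r$ depends on the state only through its last $w$ outcomes. Every game has reward memory $m$.

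The learner knows the game and the horizon $T$, and the opponent fixes $a_{1:T}$ in advance. Under *imperfect information*, the learner observes the outcome and its reward after each round. Under *perfect information*, it also observes $a_t$.

**Strategies and Regret.** A *fixed strategy* is a map $f:\Sigma\to D$. A *$K$-adaptive strategy* divides time into blocks of $K$ rounds and applies one fixed function to the outcomes seen so far in the current block. Let $V(f,a_{1:T})$ be the expected average reward when $f$ is played from round 1. The regret of a learner $\mathcal L$ is

$$\mathrm{Reg}_T=\max_{a_{1:T}}\Big(\max_{f:\Sigma\to D}V(f,a_{1:T})-V(\mathcal L,a_{1:T})\Big).$$

A learner *attains regret $\gamma$ in time $\tau$* if, for some horizon $T\ge n$, it has $\mathrm{Reg}_T\le\gamma$ and total running time at most $\tau$. In particular, $\tau\ge T\ge n$. An efficient $\gamma$-approximate algorithm in the sense of Blocki et al. attains regret $\gamma+\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$. In upper bounds we count arithmetic operations.

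**Standard Regret Bounds.** Over $J$ rounds with $M$ experts and gains in $[0,1]$, exponential weights with step size $\eta$ has total regret at most $(\ln M)/\eta+\eta J/8$. With decreasing step sizes, its total regret is $O(\sqrt{J\ln M})$ for all $J$ (Cesa-Bianchi and Lugosi, 2006, Theorems 2.2 and 2.3). Projected gradient ascent on a convex set of diameter $\rho$, with linear gains of norm at most $G$, has total regret $O(\rho G\sqrt J)$ (Zinkevich, 2003).

## 3 When Is Efficient Regret Minimization Impossible?

### 3.1 State Passing

An *automaton* has a finite state set, an initial state $q_1$, and rules $d_t=\phi(q_t)$ and $q_{t+1}=\psi(q_t,o_t)$. Given a game $G$, let $G^+$ be the game in which the learner appends two scratch bits to each action. These bits are copied into the outcome, are ignored by the reward, and are zero in the initial state.

**Lemma 1** (State Passing). *If $G$ has memory $m\ge2B$, then every automaton for $G$ with at most $2^B$ states is reproduced exactly, apart from the scratch bits, by a fixed strategy of $G^+$.*

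The proof is in Appendix B.

### 3.2 Hardness under Perfect Information

An LPN sample is a pair $(v,F_s(v)\oplus e)$. The input $v$ is a uniform bit string and $e\sim\mathrm{Bernoulli}(1/4)$, independently for each sample. The secret $s$ is uniform and common to all samples. We use two versions.

- In $\mathrm{LPN}_\lambda$, we have $s,v\in\{0,1\}^\lambda$ and $F_s(v)=\langle s,v\rangle \bmod 2$.
- In the sparse problem $\mathrm{LPN}_{N,k}$, with $N=2^b$, we have $s\in\{0,1\}^N$. The input $v\in\{0,1\}^{kb}$ lists $k$ indices $i_1,\dots,i_k$, and $F_s(v)=s_{i_1}\oplus\cdots\oplus s_{i_k}$.

A problem is *$H$-hard* if no randomized circuit of size at most $H$ distinguishes a list of samples from a list of uniform strings with advantage at least $1/H$.

Let $P_{m,w}$ be *delayed matching pennies* with memory $m$. Here $D=A=\{0,1\}$, the outcome is $(d_t,a_t)$, the initial state is all zeros, and the reward is $\mathbb 1\{d_{t-w}=a_t\}$. The game $P^+_{m,w}$ has perfect information, reward memory $w$, and $n=16^m$ states.

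**Theorem 1** (Reduction from LPN). *There is an absolute constant $C$ such that the following holds for all large $m$, all $0\le w\le m$, and all $n^{-1/100}\le\gamma\le1/100$. Let $u$ be the largest odd integer at most $(96\gamma)^{-2}$, and set*

$$b=\lfloor m/8\rfloor,\qquad k=u(w+1).$$

*If a learner attains regret $\gamma$ in time $\tau$ in $P^+_{m,w}$, then neither $\mathrm{LPN}_{kb}$ nor $\mathrm{LPN}_{2^b,k}$ is $\tau^C$-hard.*

The proof is in Appendix C.1. We apply the theorem under three conditions.

**Condition 1** (LPN). $\mathrm{LPN}_\lambda$ is $\lambda^{\omega(1)}$-hard.

**Condition 2** (Subexponential LPN). $\mathrm{LPN}_\lambda$ is $2^{\omega(\sqrt\lambda)}$-hard.

**Condition 3** (Sparse LPN). There is $c_0>0$ such that $\mathrm{LPN}_{N,k}$ is $N^{c_0k}$-hard whenever $1/c_0\le k\le N^{c_0}$.

Condition 1 is standard. Condition 2 is used by Yu and Zhang (2016), and the best known attack takes time $2^{O(\lambda/\log\lambda)}$ (Blum et al., 2003). Condition 3 is a planted, growing-arity form of the random $k$-XOR hypothesis (Feige, 2002; Alekhnovich, 2003; Daniely, 2016). Sum-of-squares lower bounds give evidence for it (Kothari et al., 2017).

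**Corollary 1.** *The following hold under perfect information.*

- *(a) Under Condition 1, for every $\beta>0$, no learner attains regret $n^{-\beta}$ in time $\mathrm{poly}(n)$ in the games $P^+_{m,m}$.*
- *(b) Under Condition 2, no learner attains regret $1/100$ in time $\mathrm{poly}(n)$ in the games $P^+_{m,m}$.*
- *(c) Under Condition 3, there is $c>0$ such that, for large $n$ and $n^{-c}\le\gamma\le c$, attaining regret $\gamma$ in $P^+_{m,w}$ takes time $n^{\Omega((w+1)/\gamma^2)}$.*

*Proof.* In Theorem 1, $kb=\Theta((w+1)\log n/\gamma^2)$. For (a), we may assume $\beta\le1/100$, and then $kb=n^{\Omega(1)}$. For (b), $kb=\Theta(\log^2n)$, so $2^{\omega(\sqrt{kb})}=n^{\omega(1)}$. For (c), a small enough $c$ ensures $1/c_0\le k\le2^{c_0b}$, and hence $\tau^C>2^{c_0kb}$. ∎

Part (a) answers Question 2 negatively. Part (b) gives the perfect-information hardness requested in Question 1. It also answers Question 3 negatively, since it excludes time $n^{g(\gamma)}$ for every function $g$.

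**Remark 1.** Question 3 also has a negative answer if the comparators are the $K$-adaptive strategies with $K=m/\gamma$ even and $\gamma\le1/8$. In $P_{m,0}$, let the first half of each block be uniform, and let the second half be its image under one uniformly random function. Some $K$-adaptive strategy earns $3/4$ in expectation. The learner has no advantage in a block whose first half is new, so it earns at most $1/2+T2^{-K/2}$. Thus $T\ge n^{\Omega(1/\gamma)}$ is necessary.

### 3.3 Hardness under Imperfect Information

When the opponent's actions are hidden, the obstacle is statistical.

**Theorem 2** (Unconditional Lower Bound). *For every $\gamma<1$, there are $c>0$ and a family of imperfect-information games with fixed alphabets, one for each large $m$, in which every learner has*

$$\mathrm{Reg}_T>\gamma\qquad\text{for all } n\le T\le\exp(n^c).$$

The proof is in Appendix C.2. This completes the answer to Question 1, since regret never exceeds 1.

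## 4 Regret Minimization under Perfect Information

### 4.1 Competing with All Fixed Strategies

After round $t$, the learner completes its observation to a table $\omega_t:D\to O$. It sets $\omega_t(d_t)=o_t$ and draws every other entry $\omega_t(d)$ independently from $\kappa(\cdot\mid d,a_t)$. Let $x_t=(a_t,\omega_t)\in X:=A\times O^D$.

**Algorithm 1.** Set $K=\lfloor\frac12\log_{|X|}T\rfloor$. For each prefix $h\in X^{<K}$ and state $\sigma$, keep a copy of exponential weights over $D$, with decreasing step sizes and gains in $[0,K]$. Denote its current distribution by $p(\cdot\mid h,\sigma)$. In each block of $K$ rounds, indexed by $j=1,\dots,K$:

1. Reset a *nominal state* $\tilde\sigma$ to $\sigma_1$.
2. In round $j$, play $d_j\sim p(\cdot\mid x_{1:j-1},\tilde\sigma)$ and update $\tilde\sigma\leftarrow\tilde\sigma\cdot o_j$.
3. After the block, set $W_{K+1}=0$. For $j=K,\dots,1$ and all $\sigma,d$, compute
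$$Q_j(\sigma,d)=r(\sigma,d,a_j)+W_{j+1}(\sigma\cdot\omega_j(d)),\qquad W_j(\sigma)=\sum_dp(d\mid x_{1:j-1},\sigma)\,Q_j(\sigma,d).$$
4. For all $j$ and $\sigma$, give the gain vector $Q_j(\sigma,\cdot)$ to the copy $(x_{1:j-1},\sigma)$.

The copies are stored in a prefix tree and created when first needed, so a block takes $O(nK)$ operations.

**Theorem 3** (Matching Upper Bound). *In every perfect-information game with reward memory $w$, Algorithm 1 uses $O(n)$ amortized operations per round and satisfies*

$$\mathrm{Reg}_T=O\left(\sqrt{\frac{(w+1)\log n}{\log T}}\right).$$

*It therefore attains regret $\gamma$ in time $n^{O((w+1)/\gamma^2)}$.*

The proof is in Appendix D.1. The exponent matches Corollary 1(c) for every $w$.

**Remark 2.** Under Condition 3, for $n\le T\le\exp(n^c)$, the optimal worst-case regret of learners with total time $T^{O(1)}$ is therefore $\Theta(\min\{1,\log n/\sqrt{\log T}\})$. With unlimited computation, Step 2 of Appendix D.1 can instead be applied to all $|D|^n$ fixed strategies over the whole horizon. This gives regret $O(\sqrt{n\log n/T})$, so the slow rate has a purely computational cause.

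### 4.2 Competing with Forgetful Strategies

Liu et al. (2026) exclude state passing through a forgetting condition and optimize over occupancy measures. We use a total-variation form of forgetting, with occupancy measures conditioned on the opponent's recent actions.

**Condition 4** (Forgetfulness). A randomized fixed strategy $\pi:\Sigma\to\Delta(D)$ is *$(L,\delta)$-forgetful* if, for any $L$ opponent actions and any two starting states, the laws of the state after these $L$ rounds are within total variation $\delta$.

**Theorem 4** (Forgetful Comparators). *Let $L\ge m$ and $\gamma\in(0,1)$. Under perfect information, a learner attains regret $O(\gamma)$ against all $(L,\gamma^2)$-forgetful strategies in time $\mathrm{poly}(n,2^L,1/\gamma)$.*

The proof is in Appendix D.2. Contraction coefficients multiply, so an $(L,1/2)$-forgetful strategy is $(jL,2^{-j})$-forgetful for every $j$. Against $(O(m),1/2)$-forgetful strategies, the time is thus $n^{O(\log(1/\gamma))}$ for $\gamma\le1/2$, as proposed in Question 3.

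If outcomes are action pairs, a strategy that reads only the opponent's actions is $(2m,0)$-forgetful, and time $\mathrm{poly}(n,1/\gamma)$ suffices. The hardness in Corollary 1 therefore requires a comparator that reads its own past actions.

## 5 Conclusion

Under sparse LPN, regret minimization in perfect-information bounded-memory games takes time $n^{\Theta(\log n/\gamma^2)}$. Under imperfect information, it unconditionally requires $\exp(n^{\Omega(1)})$ rounds. Our perfect-information lower bounds rest on average-case assumptions. We do not know whether $\mathsf{NP}\ne\mathsf{RP}$ suffices, and there are known barriers to such results for improper learning (Applebaum et al., 2008). A fourth question of Blocki et al., on adaptive opponents in games without memory, is not treated here.

## A Detailed Related Work

**Finite-State Prediction.** For $w=0$, the rate in Theorem 3 corresponds to the classical approximation of finite-state predictors by Markov predictors (Feder et al., 1992). Weinberger and Ordentlich (2002) studied delayed prediction, and Merhav et al. (2002) studied losses with memory. Our algorithm keeps the block structure of Blocki et al. (2013). Its analysis combines a local regret decomposition (Zinkevich et al., 2007; Even-Dar et al., 2009) with rarely switching exponential weights (Geulen et al., 2010).

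**Computational Hardness.** Kearns and Valiant (1994) proved cryptographic hardness of learning automata, and Mossel and Roch (2005) embedded noisy parity in hidden Markov models. Given Lemma 1, Corollary 1(a) is close to these results. The nearest predecessor of parts (b) and (c) is Sharan et al. (2018), who derive lower bounds for predicting hidden Markov models from random constraints with several output bits. Their computational exponents are linear in the inverse error, and their losses have no memory. Our bound has the quadratic dependence on $1/\gamma$ and the factor $w+1$ that are needed for tightness.

Two ingredients of our reduction are borrowed. Signalling the majority of future moves is a familiar device in the communication games of Gossner et al. (2006). Encrypting with several LPN secrets on one input is standard (Gilbert et al., 2008).

**Policy Regret.** The regret studied here is a form of policy regret (Arora et al., 2012). Feige et al. (2014) showed that competing with a few stateful policies under bandit feedback can force average regret $\Omega(1/\log^{3/2}T)$. Tian et al. (2021) used combination locks to obtain bounds exponential in the episode length. In Theorem 2, the regret stays near 1 for a time that is doubly exponential in the game's memory. Liu et al. (2026) showed that state passing by an adaptive *opponent* forces linear regret. Here the opponent is oblivious, and it is the *comparator* that passes state.

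## B Proofs for Lemma 1 and Example 1

**Proof of Lemma 1.** Label the automaton's states by $B$-bit strings, and divide time into frames of $B$ rounds. During each frame, the first scratch bit spells out the automaton's state at the start of that frame. The second scratch bit is a flag that equals 1 exactly in the first round of each frame. We show that the last $2B$ outcomes determine the next action.

If they contain no flag, this is round 1. Otherwise, the age of the latest flag gives the position in the current frame, with age $B$ meaning that a new frame starts now.

If a previous frame exists, it began fewer than $2B$ rounds ago and is entirely visible, flag included. Its scratch bits give the automaton's state at its start. If none exists, the current frame began in $q_1$. In both cases, applying $\psi$ along the visible outcomes gives the state at the start of the current frame and the present state. These determine the action and both scratch bits. ∎

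**Proof for Example 1.** The game is $P^+_{m,m}$. An automaton stores the $b=\lfloor m/8\rfloor$ announced bits and its position in the cycle. For large $m$ this takes at most $2^{4b}$ states, so Lemma 1 applies. The automaton wins all $b(m+1)$ repetition rounds of a cycle, and only $b+K+m=O(m)$ other rounds remain.

For a $K$-adaptive strategy, $d_{t-m}$ is a function of the $K-1$ opponent actions preceding round $t-m$. The bit $a_t$ is uniform and independent of these, so the expected reward is $1/2$. The rewards have finite-range dependence, and there are finitely many such strategies. By the law of large numbers, all their average rewards converge to $1/2$ almost surely. ∎

## C Proofs of the Hardness Results

### C.1 Proof of Theorem 1

Since $2^b\ge n^{1/32}/2$ and $k\le(m+1)n^{1/50}$, for large $m$ we have

$$k\le2^b\qquad\text{and}\qquad3b\le2^b.\tag{1}$$

Both LPN problems have uniform inputs $v\in\{0,1\}^{kb}$, so we treat them together. We first consider samples $(v,y_1,\dots,y_b)$ with $b$ labels. In the *planted case*, $y_j=F_{s_j}(v)\oplus e_j$ with independent secrets and independent noise. In the *null case*, the labels are independent fair bits.

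**The opponent.** Play proceeds in epochs, each using one sample. The opponent draws $b$ groups of $u$ fair coins and lets $h_j$ be the majority of group $j$. It then plays, in order:

1. the $kb$ bits of $v$;
2. the $b$ bits $h_j\oplus y_j$;
3. $w$ fresh fair bits;
4. the $bu$ coins, group by group, repeating each coin $w+1$ times.

Part 4 has $bu(w+1)=kb$ rounds. Since $b+w\le b(w+1)\le kb$, the epoch has length $E=2kb+b+w\le3kb$. By (1), $E\le n\le T$, so complete epochs cover at least half of the horizon. Hence at least $T/6$ rounds belong to part 4.

**The null case.** The labels mask the majorities perfectly. The opponent's sequence therefore consists of independent fair bits, each held for at most $w+1$ consecutive rounds. It follows that $a_t$ is independent of $a_{1:t-w-1}$, and so of $d_{t-w}$. Every learner has expected average reward exactly $1/2$.

**The planted case.** Fix the secrets and build them into an automaton. It stores its position in the epoch, $b$ accumulator bits, and, in the sparse case, the $b$-bit index currently being read.

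During part 1 it computes $F_{s_1}(v),\dots,F_{s_b}(v)$ in the accumulators. During part 2 it adds the received bits and obtains $h_j\oplus e_j$ for every $j$. It plays $h_j\oplus e_j$ exactly $w$ rounds before each round of group $j$, which part 3 makes possible. At all other times it plays 0.

By (1), the automaton has at most $3kb\cdot2^{2b}\le2^{4b}$ states. Since $8b\le m$, Lemma 1 turns it into a fixed strategy.

Outside part 4, the reward compares 0 with a uniform bit and has mean $1/2$. For part 4, let $Z$ be a sum of $u$ independent uniform signs. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{u/3}\ge\frac{\sqrt u}{2}.$$

By symmetry, the correlation between a coin and the majority of its group is $\mathbb E|Z|/u$. The noise $e_j$ halves this correlation. Each round of part 4 thus has expected reward

$$\frac12+\frac{\mathbb E|Z|}{4u}\ge\frac12+\frac1{8\sqrt u}.$$

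The fixed strategy therefore earns at least $\frac12+\frac1{48\sqrt u}\ge\frac12+2\gamma$ on average. The regret guarantee holds for every opponent sequence, so the learner earns at least $\frac12+\gamma$ in expectation.

**The distinguisher.** Given $\lceil T/E\rceil$ samples, simulate the game and output the reward of a uniformly random round. This separates the two cases with advantage at least $\gamma$.

For $0\le j\le b$, let hybrid $j$ have its first $j$ labels planted and the others uniform. For some $j$, hybrids $j-1$ and $j$ are separated with advantage at least $\gamma/b$. Given single-label samples, place their labels in position $j$. Generate the earlier labels from fresh secrets and noise, and the later labels uniformly. This produces hybrid $j$ from LPN samples and hybrid $j-1$ from uniform strings.

Since $\tau\ge T\ge n$, the resulting circuit has size $\mathrm{poly}(\tau)$ and advantage at least $\gamma/b\ge1/\tau$. ∎

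### C.2 Proof of Theorem 2

**The game.** Fix an even integer $q$ with $1/q<1-\gamma$. The learner plays $(i_t,g_t)\in\{0,1\}\times\mathbb Z_q$, consisting of a *selection* and a *bet*. The opponent plays $(s_t^0,s_t^1,y_t)\in\mathbb Z_q^3$, consisting of two *shares* and a *target*. The outcome is $(s_t^{i_t},g_t,y_t)$, so the unselected share stays hidden. Set

$$j=\lfloor m/18\rfloor,\qquad b=3j,\qquad N=2^j,\qquad R=N^2.$$

The reward is $\mathbb 1\{g_{t-b}=y_t\}$. It can be computed from the outcomes, so observing it reveals nothing more. We add scratch bits as in Lemma 1, which gives $n=(4q^3)^m$ states.

**Locks.** A *lock* with combination $z\in\{0,1\}^\ell$ is a stretch of $\ell$ rounds with independent uniform shares. Its *content* is the sum in $\mathbb Z_q$ of the $\ell$ shares selected by $z$. The learner *opens* the lock if its selections during the stretch equal $z$.

If the learner does not open a lock, then one of the summands was never observed. Our opponent uses each content only after its lock ends. The interaction therefore has the following equivalent description. The observed shares are independent and uniform. When a lock ends, its content is the sum of its observed shares if it was opened, and a fresh uniform element otherwise.

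**The opponent.** Draw $x\in\{0,1\}^N$ uniformly, once for the whole game. Each epoch has two stages.

1. The opponent plays $b$ *long locks* with combination $x$. The parities of their contents form a key $z\in\{0,1\}^b$.
2. It plays $R+2$ phases of $b$ rounds. For $p\le R$, phase $p$ is a *short lock* with combination $z$, and its content is the target throughout phase $p+2$.

All other shares and targets are independent and uniform. The sequence does not depend on the learner's actions, and an epoch has length $E=(N+R+2)b$.

**The comparator.** An automaton with $x$ built in opens every lock and bets the content of short lock $p$ throughout phase $p+1$. It stores its position in the epoch, the key, a running sum and the latest content. This takes $E\,2^bq^2\le2^{3b}$ states for large $m$. Since $6b\le m$, Lemma 1 applies.

The automaton wins at least $Rb$ rounds of every complete epoch. As $E/T\le E/n\le1/N$, its average reward is at least

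$$\Big(1-\frac{N+2}{R}\Big)\Big(1-\frac ET\Big)\ge1-\frac4N.$$

**The learner.** Consider a second experiment in which every long lock has fresh uniform content, whether or not it is opened. It can be coupled with the real experiment until a long lock is first opened. In the second experiment, the learner's view is independent of $x$. The two experiments therefore differ with probability at most $T2^{-N}$.

Now fix one epoch of the second experiment. Consider a third experiment in which the short locks of this epoch also have fresh uniform contents. It can be coupled with the second until one of these locks is opened. In the third experiment, the key is uniform because $q$ is even, and it is independent of the learner's view. So these two experiments differ with probability at most $R2^{-b}=1/N$.

In the third experiment, each target $y_t$ of the epoch is a fresh uniform value, first shown after round $t-b$. It equals $g_{t-b}$ with probability $1/q$. Applying this to every epoch, the learner's expected average reward in the real experiment is at most

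$$\frac1q+\frac1N+T2^{-N}.$$

For $T\le2^N/N$, the expected regret is thus at least $1-1/q-6/N$, which exceeds $\gamma$ for large $m$. Some fixed opponent sequence gives at least this regret. Finally, $N=n^{\Omega(1)}$ for fixed $q$, so $2^N/N\ge\exp(n^c)$ for some $c>0$. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 3

The interaction has the same law as if all tables $\omega_t$ were drawn in advance and $o_t=\omega_t(d_t)$. Running a fixed strategy on these tables also gives it the correct law. It therefore suffices to prove the bound for every deterministic sequence $x_{1:T}$.

We may assume $K>w$, since otherwise the claimed bound is trivial. An incomplete last block costs at most $K$ in total, and we set it aside.

A *block strategy* is a map $\varphi:X^{<K}\to D$. For a block $x\in X^K$, let $U(x,\varphi)$ be its total reward starting from the nominal state $\sigma_1$. After $w$ rounds, the nominal and true states have the same last $w$ outcomes. Hence the learner's nominal and true rewards differ by at most $w$ per block.

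**Step 1: The learner competes with every block strategy.** Let $\sigma^\varphi(h)$ be the nominal state that $\varphi$ reaches on prefix $h$. It depends only on $\varphi$ and $h$. The learner's expected nominal reward in a block is $W_1(\sigma_1)$. Writing $h_j=x_{1:j-1}$ and telescoping gives

$$U(x,\varphi)-W_1(\sigma_1)=\sum_{j=1}^K\Big(Q_j\big(\sigma^\varphi(h_j),\varphi(h_j)\big)-W_j\big(\sigma^\varphi(h_j)\big)\Big).$$

Sum over blocks and group the terms by prefix. The terms with prefix $h$ add up to the regret of the copy $(h,\sigma^\varphi(h))$ against the action $\varphi(h)$. This is $O(K\sqrt{J_h})$, where $J_h$ is the number of blocks that begin with $h$.

There are at most $|X|^K\le\sqrt T$ prefixes, and $\sum_hJ_h\le T$. By Cauchy–Schwarz, the total nominal regret against any $\varphi$ is $O(KT^{3/4})$. The same bound holds against any distribution over block strategies.

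**Step 2: A random block strategy competes with a given fixed strategy.** Fix $f$. Within a block, simulate $n$ runs of $f$, one from each starting state. Let $g_j(\sigma)$ be the reward in round $j$ of the run started at $\sigma$, and define

$$P_j(\sigma)\propto\exp\Big(\eta\sum_{i<j}g_i(\sigma)\Big).$$

Since $P_{j+1}\ge e^{-\eta}P_j$ pointwise, $\mathrm{TV}(P_j,P_{j+1})\le\eta$. Using maximal couplings, draw indices $I_j\sim P_j$ in sequence so that $\Pr(I_{j+1}\ne I_j)\le\eta$. In round $j$, play the action of run $I_j$. This action depends only on $x_{1:j-1}$ and private randomness, so the rule is a distribution over block strategies.

If $j>w$ and $I_{j-w}=\dots=I_j$, then the current action and the last $w$ outcomes are those of run $I_j$, and the reward is $g_j(I_j)$. The expected number of other rounds is at most $w+w\eta K$. For every block $x$, we obtain

$$\mathbb E\,U(x,\varphi)\ge\max_\sigma\sum_{j=1}^Kg_j(\sigma)-\frac{\ln n}\eta-\frac{\eta K}8-w\eta K-w.$$

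The true trajectory of $f$ in this block is one of the $n$ runs, whatever information it has carried from the past. With $\eta=\sqrt{\ln n/((w+1)K)}$, the shortfall is at most $2\sqrt{(w+1)K\ln n}+w$ per block.

**Step 3: Combining the bounds.** The distribution in Step 2 is the same for all blocks, so Step 1 applies to it. Therefore

$$\mathrm{Reg}_T\le2\sqrt{\frac{(w+1)\ln n}K}+\frac{2w}K+O(KT^{-1/4})+\frac KT.$$

Since $K=\Theta(\log T)$ and $w<K$, the theorem follows. ∎

### D.2 Proof of Theorem 4

Let $\delta=\gamma^2$ and $H=A^{L+m}$. Let $h_t\in H$ list the $L+m$ opponent actions before round $t$, with an arbitrary fixed padding before round 1. Write $h\cdot a$ for the window $h$ shifted by $a$.

For $\nu\in\Delta(\Sigma\times D)$, let $\bar\nu$ be its state marginal. Let $P_a\nu$ be the law of the next state when $(\sigma,d)\sim\nu$ and the opponent plays $a$. Define the convex set

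$$\mathcal K=\Big\{(\mu_h)_{h\in H}\in\Delta(\Sigma\times D)^H:\ \mathrm{TV}(P_a\mu_h,\bar\mu_{h\cdot a})\le\delta/m\ \text{ for all }h,a\Big\}$$

and the linear gains $G_t(\mu)=\mathbb E_{(\sigma,d)\sim\mu_{h_t}}[r(\sigma,d,a_t)]$.

**Step 1: Every forgetful strategy is represented in $\mathcal K$.** Let $\pi$ be $(L,\delta)$-forgetful. Let $\nu_h^\ell$ be the law of the state and the next action after running $\pi$ from $\sigma_1$ against the last $\ell$ entries of $h$. Set

$$\mu^\pi_h=\frac1m\sum_{\ell=L}^{L+m-1}\nu_h^\ell.$$

Since $P_a\nu_h^\ell=\bar\nu_{h\cdot a}^{\ell+1}$, the sum telescopes:

$$P_a\mu_h^\pi-\bar\mu^\pi_{h\cdot a}=\frac1m\big(\bar\nu^{L+m}_{h\cdot a}-\bar\nu^L_{h\cdot a}\big).$$

Both laws on the right come from runs that end with the same $L$ opponent actions, so they are within distance $\delta$. Hence $\mu^\pi\in\mathcal K$. In particular, $\mathcal K$ is nonempty, since constant strategies are $(L,0)$-forgetful.

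For the same reason, when $t>L+m$, the true law of $(\sigma_t,d_t)$ under $\pi$ is within distance $\delta$ of $\mu^\pi_{h_t}$. The expected reward of $\pi$ in that round is thus at most $G_t(\mu^\pi)+\delta$.

**Step 2: Every point of $\mathcal K$ can be played.** Fix $\mu\in\mathcal K$ for a block of $B=\lceil m/\gamma\rceil$ rounds starting at $t_0$. Draw a nominal state $\tilde\sigma_{t_0}\sim\bar\mu_{h_{t_0}}$. In round $t$, draw $d_t$ from $\mu_{h_t}$ conditioned on $\tilde\sigma_t$, acting arbitrarily if that state has zero mass. Then append the real outcome to the nominal state.

By induction and the constraints of $\mathcal K$, the law of $(\tilde\sigma_t,d_t)$ is within distance $(t-t_0)\delta/m\le2\gamma$ of $\mu_{h_t}$. After $m$ rounds, the nominal and true states coincide. The expected reward in the block is therefore at least

$$\sum_{t\in\text{block}}G_t(\mu)-m-2\gamma B\ \ge\sum_{t\in\text{block}}G_t(\mu)-3\gamma B.$$

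**Step 3: Learning $\mu$.** Run projected gradient ascent on $\mathcal K$, with one update per block. The gains depend only on the opponent's actions, so the iterates are deterministic given $a_{1:T}$, and Step 2 applies to each of them.

The diameter of $\mathcal K$ is at most $\sqrt{2|H|}$, and the gain of a block has norm at most $B\sqrt{n|D|}$. The regret per round in the linear problem is thus $O(\sqrt{|H|nB/T})$. Taking $T=\lceil|H|nB/\gamma^2\rceil$ makes this $O(\gamma)$. The first $L+m$ rounds and an incomplete last block also contribute $O(\gamma)$. With Steps 1 and 2, the regret against every forgetful $\pi$ is $O(\gamma)$.

After adding variables for the absolute values in the constraints, each projection is a convex quadratic program of size $\mathrm{poly}(n,|H|)$. Since $|H|=\mathrm{poly}(n,2^L)$, the time bound follows. ∎
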